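\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\NORMAL}{\mathcal{N}}
\newcommand{\err}{\mathcal{E}_{\mathsf{test}}}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\op}{\mathsf{op}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An elementary proof of the price of interpolating noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear model with many more features than samples can fit noisy data exactly and still predict well.
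Muthukumar, Vodrahalli, Subramanian and Sahai made this precise by identifying the smallest test error of any interpolator, and showing that it scales as $\sigma^2 n/d$ for $n$ samples and $d\gg n$ features.
Their bounds rest on four theorems about extreme singular values, among them the Rudelson--Vershynin theorem for rectangular matrices.
We give a self-contained proof that quotes none of these.
All three lower bounds come from one application of Jensen's inequality, which also removes a logarithmic factor.
The Gaussian upper bound comes from a rotation.
The sub-Gaussian upper bound, for every $d\ge n$ and with the original probability guarantee, comes from a short covering argument that needs neither inverse Littlewood--Offord theory nor decoupling.
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ samples from a linear model with $d\ge n$ features and noise variance $\sigma^2$.
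A solution with zero training error has to fit the noise along with the signal, and this costs something at test time.
The main result of Muthukumar, Vodrahalli, Subramanian and Sahai~\cite[Theorem~1, Corollaries~1 and~2]{mvss} determines the cost.
It consists of an exact formula for the test mean-squared error (MSE) of the best interpolator, high-probability lower bounds for three classes of features, and upper bounds for two.

The formula is a least-squares calculation.
The difficulty lies in the bounds, which~\cite{mvss} obtains from four quoted results: the Davidson--Szarek bound for Gaussian matrices, a bound for matrices with sub-Gaussian rows, a bound for heavy-tailed rows that relies on non-commutative concentration (see~\cite{vershynin} for these three), and the smallest singular value theorem of Rudelson and Vershynin~\cite{rv09}.
The last of these takes a paper of more than thirty pages to prove.
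\textbf{How much of this theory does the price of interpolation really require?}

We show that Chernoff bounds and the volume bound for nets are enough.
Our contributions are the following.
\begin{enumerate}
\item We prove one lower bound that holds for every design matrix and involves only a trace (Proposition~\ref{prop:trace}).
It implies all three lower bounds of~\cite{mvss} in a sharper form (Corollary~\ref{cor:lower}).
\item We derive the Gaussian upper bound, with its original constants, from the classical exact law of the ideal test MSE (Proposition~\ref{prop:gauss}).
\item We give a short, complete proof of the one eigenvalue estimate needed for the sub-Gaussian upper bound (Proposition~\ref{prop:smin}).
It covers all $d\ge n$, and the entries need not be identically distributed.
\end{enumerate}
The results of~\cite{mvss} on particular interpolators in the sparse linear model are separate, and we do not revisit them.

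\subsection{Related work}

The relevant literature falls into two groups: a) limits on interpolation, and b) smallest singular values.

\subsubsection{Limits on interpolation}

Holzm\"uller~\cite{holz} proved the distribution-free lower bound $\sigma^2n/(d-n+1)$ on the \emph{expected} error.
Ghosh and Belkin~\cite{gb} gave an elementary proof of the bound $\sigma^2n/d$, also in expectation, by comparing the harmonic and arithmetic means of the eigenvalues of the whitened Gram matrix.
Theirs is the argument closest to our lower bound.
A lower bound on the mean does not give a high-probability statement, so we apply convexity to the Laplace transform instead.
Comparing a weighted chi-squared sum to one with equal weights goes back at least to Okamoto~\cite{okamoto}.
The exact Gaussian law, and its derivation by rotation, are familiar from the theory of Hotelling's $T^2$ statistic~\cite[Chapter~5]{anderson}.

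\subsubsection{Smallest singular values}

Proposition~\ref{prop:smin} is known, and our contribution there is the proof.
It follows from~\cite{rv09} for iid entries, from Livshyts~\cite{livshyts} under a weaker identical-distribution assumption, and from Dabagia and Fernandez~\cite{df} in general.
These papers prove more than we do, since they bound the lower tail at every scale.
They rely on distance theorems that exclude arithmetic structure in random subspaces, together with decoupling or specially constructed nets.
Softer arguments were known for square matrices~\cite[Section~3]{rv08} and for matrices far enough from square~\cite{lprt}.
The earlier estimate of Rudelson~\cite{rudelson} for general shapes loses a factor of $1-n/d$.

We borrow several ideas from this literature.
Lemma~\ref{lem:spread} is the usual estimate for compressible vectors~\cite{lprt,rv08}, written as a quadratic inequality.
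Averaging over rows in place of a union bound comes from~\cite{rv08}, and projecting a group of rows away from the others comes from~\cite{rv09}.
Bounding small-ball probabilities through characteristic functions is the method of Esseen and Hal\'asz (see~\cite[Section~3]{rv09}), and Gaussian linearization for the upper tail appears in~\cite{hkz}.
The simplification comes from two observations.
At the single scale that we need, characteristic functions matter only near the origin, where Taylor's theorem controls them.
And if each group of rows is a small enough fraction of $d-n+1$, an ordinary net handles it.

\section{Problem Setting}

We observe $Y=A\alpha^*+W\in\reals^n$.
The rows of $A\in\reals^{n\times d}$ are iid copies of a feature vector $\mathbf{a}$ with $\Sigma:=\EE[\mathbf{a}\mathbf{a}^\top]\succ0$.
The noise $W\sim\NORMAL(0,\sigma^2I_n)$ is independent of $A$, and $\sigma>0$.
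Throughout, $d\ge n$, the norm $\nrm{\cdot}$ is Euclidean, and
\[
B:=A\Sigma^{-1/2},\qquad m:=d-n+1 .
\]
We call $B$ the whitened design and write $b_1,\dots,b_n$ for its rows.

\begin{definition}
The \textbf{test MSE} of $\alpha\in\reals^d$, net of the irreducible error $\sigma^2$, is
\[
\err(\alpha):=\EE_{\mathbf{a}}\big[\ip{\mathbf{a}}{\alpha-\alpha^*}^2\big]=\nrm{\Sigma^{1/2}(\alpha-\alpha^*)}^2 .
\]
The \textbf{ideal test MSE} is $\err^*:=\min\{\err(\alpha):A\alpha=Y\}$.
\end{definition}

If $A$ has rank less than $n$, then almost surely no interpolator exists, and we set $\err^*=\infty$.
We consider the same three classes of features as~\cite{mvss}.

\begin{assumption}[Bounded rows]\label{as:bounded}
$\nrm{b_i}\le\sqrt d$ almost surely.
\end{assumption}

\begin{assumption}[Sub-Gaussian rows]\label{as:subg}
For every unit vector $v$, the variable $\xi=\ip{b_i}{v}$ is sub-Gaussian with parameter at most $K$, meaning that $(\EE|\xi|^p)^{1/p}\le K\sqrt p$ for all $p\ge1$.
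\end{assumption}

\begin{assumption}[Gaussian entries]\label{as:gauss}
The entries of $B$ are iid $\NORMAL(0,1)$.
\end{assumption}

\section{The price of interpolation}

Theorem~\ref{thm:ideal} and Corollaries~\ref{cor:lower} and~\ref{cor:upper} are numbered as in~\cite{mvss}.\footnote{The corollaries as printed in~\cite{mvss} carry an extra additive $\sigma^2$. This is the irreducible error, which the definition of $\err$ has already subtracted and which does not arise in the proofs there. We omit it.}
We state them first and prove them in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:ideal}
For every realization of $W$ and of $A$ with rank $n$, every interpolator $\alpha$ satisfies
\begin{equation}\label{eq:ideal}
\err(\alpha)\ \ge\ \err^*=W^\top(BB^\top)^{-1}W .
\end{equation}
\end{theorem}

\subsection{Converse: only the trace matters}

The noise has no preferred direction, so it sees all the eigenvalues of $BB^\top$ and not just the largest.
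For a lower bound it is enough to know their average,
\[
\tau:=\frac1n\tr(BB^\top)=\frac1n\sum_{i=1}^n\nrm{b_i}^2 .
\]

\begin{proposition}\label{prop:trace}
For every fixed $B$ of rank $n$ and every $0<\delta<1$, we have $\err^*\ge(1-\delta)\sigma^2n/\tau$ with probability at least $1-e^{-n\delta^2/4}$ over the noise.
\end{proposition}

\begin{corollary}\label{cor:lower}
For every $0<\delta<1$, we have
\[
\err^*\ge\frac{(1-\delta)\sigma^2n}{T}\quad\text{with probability at least }1-p-e^{-n\delta^2/4},
\]
where:
\begin{enumerate}
\item $T=d$ and $p=0$ under Assumption~\ref{as:bounded};
\item $T=8eK^2d$ and $p=e^{-n}$ under Assumption~\ref{as:subg};
\item $T=(\sqrt d+1)^2$ and $p=e^{-n/2}$ under Assumption~\ref{as:gauss}.
\end{enumerate}
\end{corollary}

In~\cite{mvss}, the three values of $T$ are $(C\sqrt{d\ln n}+\sqrt n)^2$, $(C_K\sqrt d+\sqrt n)^2$ and $(\sqrt d+2\sqrt n)^2$.
The values of $p$ are $1/n$, $e^{-c_Kn}$ and $e^{-n/2}$, and the last term is $e^{-n\delta^2/8}$.
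Each case above therefore implies its counterpart.

\subsection{Achievability: when interpolation is harmless}

For Gaussian features, we can write down the distribution of the ideal test MSE.

\begin{proposition}\label{prop:gauss}
Under Assumption~\ref{as:gauss}, $\err^*$ is distributed as $\sigma^2\chi^2_n/\chi^2_m$, with independent numerator and denominator.
\end{proposition}

Without rotational symmetry we use the following estimate, which is proved in Section~\ref{sec:subg}.

\begin{proposition}\label{prop:smin}
Let $B\in\reals^{n\times d}$ have independent entries with mean zero, unit variance and sub-Gaussian parameter at most $K$.
There is a constant $c>0$, depending only on $K$, such that for all $d\ge n$,
\[
\Pr\left[\lambda_{\min}(BB^\top)<c\,m^2/d\right]\le2^{-m}+e^{-cd}.
\]
\end{proposition}

\begin{corollary}\label{cor:upper}
Let $0<\delta<1$.
\begin{enumerate}
\item Under Assumption~\ref{as:gauss} and for $d>4n$,\footnote{This condition is implicit in~\cite{mvss}, where the lower bound $\sqrt d-2\sqrt n$ on a singular value is squared. Some such condition is needed: by Proposition~\ref{prop:gauss}, the inequality fails with high probability when $d=n+1$ is large.} with probability at least $1-e^{-n/2}-e^{-n\delta^2/8}$,
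\[
\err^*\le\frac{(1+\delta)\sigma^2n}{(\sqrt d-2\sqrt n)^2}.
\]
\item Suppose that the whitened design has independent entries with unit variance and sub-Gaussian parameter at most $K$.
Then, with probability at least $1-2^{-(d-n+1)}-c_K^d-e^{-n\delta^2/8}$,
\[
\err^*\le\frac{4C_K^2(1+\delta)\sigma^2n}{(\sqrt d-\sqrt{n-1})^2},
\]
where $C_K>0$ and $c_K\in(0,1)$ depend only on $K$.
\end{enumerate}
\end{corollary}

\subsection{Proofs of Theorem~\ref{thm:ideal} and Corollaries~\ref{cor:lower} and~\ref{cor:upper}}\label{sec:proofs}

The textbook facts that we use are stated in Appendix~\ref{app:facts}.

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
This step is the same as in~\cite{mvss}.
Substituting $\Delta=\Sigma^{1/2}(\alpha-\alpha^*)$ gives
\begin{equation}\label{eq:minnorm}
\err^*=\min\{\nrm{\Delta}^2:B\Delta=W\}.
\end{equation}
The vector $B^\top(BB^\top)^{-1}W$ is feasible and orthogonal to $\ker B$, so it is the minimizer.
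Its squared norm is the right side of~\eqref{eq:ideal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $BB^\top$.
By~\eqref{eq:ideal}, $Z:=\tau\err^*/\sigma^2$ equals $\sum_i(\tau/\lambda_i)g_i^2$ for iid standard Gaussians $g_i$.
The function $\lambda\mapsto\ln(1+\delta\tau/\lambda)$ is convex, and the $\lambda_i$ have mean $\tau$.
Jensen's inequality gives
\[
\EE\,e^{-\delta Z/2}=\prod_{i=1}^n(1+\delta\tau/\lambda_i)^{-1/2}\le(1+\delta)^{-n/2}.
\]
By Markov's inequality and $\ln(1+\delta)\ge\delta-\delta^2/2$,
\[
\Pr[Z<(1-\delta)n]\le e^{n\delta(1-\delta)/2}(1+\delta)^{-n/2}\le e^{-n\delta^2/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
By Proposition~\ref{prop:trace}, it suffices to show that $\Pr[\tau>T]\le p$.
This is immediate under Assumption~\ref{as:bounded}.
Under Assumption~\ref{as:gauss} we have $n\tau\sim\chi^2_{nd}$, and we apply~\eqref{eq:chi} with $u=\sqrt n$.
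Under Assumption~\ref{as:subg}, expanding the exponential and using $\ell!\ge(\ell/e)^\ell$ gives
$\EE\exp\big(B_{ij}^2/(4eK^2)\big)\le\sum_{\ell\ge0}2^{-\ell}=2$.
By convexity, $\EE\exp\big(\nrm{b_i}^2/(4eK^2d)\big)\le2$ as well.
The rows are independent, so $\Pr[\tau>8eK^2d]\le2^ne^{-2n}\le e^{-n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Condition on $W$.
Multiplying $B$ on the left by an orthogonal matrix preserves its law, so we may take $W=\nrm We_1$ in~\eqref{eq:minnorm}.
Let $P$ be the projection onto the orthogonal complement of $b_2,\dots,b_n$.
It is independent of $b_1$ and almost surely has rank $m$.
The constraint now says that $\Delta=P\Delta$ and $\ip{Pb_1}{\Delta}=\nrm W$.
The minimum is therefore $\nrm W^2/\nrm{Pb_1}^2$, and the denominator is $\chi^2_m$ whatever the value of $W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
By~\eqref{eq:chi2}, $\nrm W^2\le(1+\delta)\sigma^2n$ except with probability $e^{-n\delta^2/8}$.
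For the first part, \eqref{eq:chi} gives $\chi_m\ge\sqrt m-\sqrt n\ge\sqrt d-2\sqrt n>0$ except with probability $e^{-n/2}$, and we apply Proposition~\ref{prop:gauss}.

For the second part, whitening gives $\EE B_{ij}^2=1$, so unit variance forces mean zero.
We combine Proposition~\ref{prop:smin} with $\err^*\le\nrm W^2/\lambda_{\min}(BB^\top)$ and $m/\sqrt d\ge\sqrt d-\sqrt{n-1}$, and take $4C_K^2=1/c$ and $c_K=e^{-c}$.
\end{proof}

\section{Sub-Gaussian features, one block of samples at a time}\label{sec:subg}

It remains to prove Proposition~\ref{prop:smin}, that is, to bound $\nrm{B^\top x}$ from below for all unit $x\in\reals^n$.
We cut the samples into small blocks and show that $\nrm{B^\top x}$ controls $x$ on most of them.
We also show that if $\nrm{B^\top x}$ is small, then $x$ cannot be concentrated on the few blocks that remain.

Call a random vector or matrix \textbf{admissible} if its entries $\xi$ are independent and satisfy
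\[
\EE\xi=0,\qquad\EE\xi^2=1,\qquad\EE e^{s\xi}\le e^{L^2s^2/2}\quad\text{for all }s\in\reals .
\]
By Fact~\ref{fact:mgf}, $B$ is admissible for some $L\ge1$ that depends only on $K$.
All constants below depend only on $L$.
If $M$ is admissible and $x$ is a fixed unit vector, then $Mx$ is admissible.
We write $x_I$ for the restriction of $x$ to the coordinates in $I$, and $B_J$ for the submatrix of $B$ with rows in $J$.

\subsection{Three elementary lemmas}

The third absolute moment of an admissible entry is bounded in terms of $L$.
By Taylor's theorem, there is a constant $s_0>0$ such that
\begin{equation}\label{eq:taylor}
|\EE e^{\mathrm{i}s\xi}|\le e^{-s^2/4}\quad\text{whenever }s^2\le s_0 .
\end{equation}
For larger $s$ we will use only the trivial bound of $1$.

\begin{lemma}\label{lem:vector}
Let $X$ be an admissible vector, $P$ a fixed orthogonal projection of rank $r$, and $y:=Pg$ for a standard Gaussian vector $g$.
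For all $u,t>0$,
\begin{align}
\Pr[\nrm{PX}^2>u]&\le2^{r/2}e^{-u/(4L^2)},\label{eq:up}\\
\Pr[\nrm{PX}^2<u]&\le e^{tu/2}\,\EE\exp\Big(-\frac t4\sum_jy_j^2\,\Ind[ty_j^2\le s_0]\Big).\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
Take $g$ independent of $X$.
Integrating over $g$ shows that
\[
\EE e^{\nrm{PX}^2/(4L^2)}=\EE e^{\ip Xy/(\sqrt2L)},\qquad
\EE e^{-t\nrm{PX}^2/2}=\EE e^{\mathrm{i}\sqrt t\ip Xy}.
\]
Now integrate the right sides over the coordinates of $X$ first.
The first is at most $\EE e^{\nrm y^2/4}=2^{r/2}$.
By~\eqref{eq:taylor}, the second is at most the expectation in~\eqref{eq:low}.
Markov's inequality gives both claims.
\end{proof}

\begin{lemma}\label{lem:net}
Let $M$ be any random matrix with $k$ columns, and let $0<a\le b$.
\begin{enumerate}
\item If $\Pr[\nrm{Mx}>b]\le p$ for each unit $x$, then $\Pr[\nrm M_\op>2b]\le5^kp$.
\item If $\Pr\big[\nrm{Mx}\notin[a,b]\big]\le p$ for each unit $x$, then $\Pr\big[\min_{\nrm x=1}\nrm{Mx}<a/2\big]\le(9b/a)^{2(k-1)}p$.
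\end{enumerate}
\end{lemma}

\begin{proof}
If $\nrm{Mx}\le b$ on an $\epsilon$-net of the sphere with $\epsilon\le1/2$, then $\nrm M_\op\le b+\epsilon\nrm M_\op$, so $\nrm M_\op\le2b$.
If also $\nrm{Mx}\ge a$ on the net, then $\nrm{Mx}\ge a-2b\epsilon$ on the whole sphere.
Use Fact~\ref{fact:count} and a union bound, with $\epsilon=1/2$ for the first part and $\epsilon=a/(4b)$ for the second.
For $k\ge2$ the second net has at most $(9b/a)^k\le(9b/a)^{2(k-1)}$ points.
For $k=1$ no net is needed.
\end{proof}

\begin{lemma}\label{lem:spread}
There are constants $\rho,\kappa,c_0\in(0,1)$ with the following property.
Let $M$ be admissible, with both dimensions between $d/2$ and $d$.
Then, with probability at least $1-3e^{-c_0d}$,
\begin{equation}\label{eq:spread}
\kappa\nrm x^2\le\nrm{x_{I^c}}^2+\nrm{Mx}^2/d\qquad\text{for all $x$ and all $I$ with $|I|\le\rho d$.}
\end{equation}
\end{lemma}

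\begin{proof}
Define $a\in(0,1)$ by $e^{-2a^2}=\EE\exp(-\frac14g_1^2\,\Ind[g_1^2\le s_0])$, where $g_1\sim\NORMAL(0,1)$.
For a fixed unit $x$, Lemma~\ref{lem:vector} with $X=Mx$, the identity projection and $t=1$ gives
\[
\Pr\big[\nrm{Mx}<a\sqrt d\,\big]\le e^{-a^2d/2},\qquad\Pr\big[\nrm{Mx}>6L\sqrt d\,\big]\le e^{-8d}.
\]
Apply the first part of Lemma~\ref{lem:net} to $M$, and the second part to every set of at most $\rho d$ columns.
By Fact~\ref{fact:count}, the total failure probability is at most
\[
5^de^{-8d}+(e/\rho)^{\rho d}(54L/a)^{2\rho d}\cdot2e^{-a^2d/2},
\]
which is at most $3e^{-a^2d/4}$ if $\rho$ is a small enough constant.
Outside this event, for all $x$ and all $|I|\le\rho d$,
\[
\tfrac a2\sqrt d\,\nrm{x_I}\le\nrm{Mx_I}\le\nrm{Mx}+12L\sqrt d\,\nrm{x_{I^c}} .
\]
Substituting this into $\nrm x^2=\nrm{x_I}^2+\nrm{x_{I^c}}^2$ gives~\eqref{eq:spread}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:smin}}

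Put $q:=\rho/12$.
Choose first a large constant $t\ge1$, and then a small constant $\eta\in(0,1/4]$, so that
\begin{equation}\label{eq:constants}
\frac{e}{1+\kappa t/2}\le q^2,\qquad
\sqrt2\,e^{-t/(4L^2)}\le q,\qquad
\sqrt{2e}\,e^{-s_0\rho/(4t\eta)}\le q,\qquad
(9t)^{2\eta}\le2 .
\end{equation}
We assume that $m\le\eta d$ until the last step.

\paragraph{Step 1: one block.}
Let $J\subset[n]$ have size between $1$ and $k:=\lceil\eta m\rceil$.
Call $J$ \emph{good} if
\begin{equation}\label{eq:good}
\nrm{x_J}^2\le\frac{4t}{m}\nrm{B^\top x}^2\quad\text{for all }x\in\reals^n,
\end{equation}
and \emph{bad} otherwise.
We claim that
\begin{equation}\label{eq:bad}
\Pr[J\text{ is bad}]\le\rho\,2^{-m}+3e^{-c_0d}.
\end{equation}

The matrix $B_{J^c}$ has at least $d-2m\ge d/2$ rows, so it satisfies~\eqref{eq:spread} except with probability $3e^{-c_0d}$.
Condition on such a value of $B_{J^c}$; the block $B_J$ remains admissible.
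The kernel of $B_{J^c}$ has dimension at least $m$.
Let $P$ be the orthogonal projection onto an $m$-dimensional subspace of it.

The vector $y=Pg$ lies in this kernel, and $\nrm y^2\sim\chi^2_m$.
If $t\nrm y^2\le s_0\rho d$, then at most $\rho d$ coordinates have $ty_j^2>s_0$.
In that case~\eqref{eq:spread} shows that the sum in~\eqref{eq:low} is at least $\kappa\nrm y^2$.
Hence, for every admissible $X\in\reals^d$,
\begin{align*}
\Pr\big[\nrm{PX}^2<m/t\big]
&\le e^{m/2}\Big(\EE e^{-\kappa t\chi^2_m/4}+\Pr[t\chi^2_m>s_0\rho d]\Big)\\
&\le e^{m/2}\Big((1+\kappa t/2)^{-m/2}+2^{m/2}e^{-s_0\rho d/(4t)}\Big)\le2q^m ,
\end{align*}
by Fact~\ref{fact:chi}, the choices~\eqref{eq:constants} and $d\ge m/\eta$.
Also, $\Pr[\nrm{PX}^2>tm]\le q^m$ by~\eqref{eq:up} and~\eqref{eq:constants}.

These bounds hold for $X=B_J^\top z$ with any fixed unit $z$.
Apply the second part of Lemma~\ref{lem:net} to $PB_J^\top$, with $a=\sqrt{m/t}$ and $b=\sqrt{tm}$.
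Since $|J|-1<\eta m$, the failure probability is at most
\[
(9t)^{2\eta m}\cdot3q^m\le3(\rho/6)^m\le\rho\,2^{-m}.
\]
Outside this event, because $PB_{J^c}^\top=0$, we have for all $x$
\[
\nrm{B^\top x}\ge\nrm{PB^\top x}=\nrm{PB_J^\top x_J}\ge\tfrac12\sqrt{m/t}\,\nrm{x_J}.
\]
This is~\eqref{eq:good}, and so~\eqref{eq:bad} holds.

\paragraph{Step 2: adding up the blocks.}
Fix a partition of $[n]$ into $\lceil n/k\rceil\le2d/(\eta m)$ blocks of size at most $k$, and let $I$ be the union of the bad ones.
By~\eqref{eq:bad}, $\EE|I|\le d(\rho2^{-m}+3e^{-c_0d})$.
Markov's inequality and Lemma~\ref{lem:spread} show that, except with probability $2^{-m}+(6/\rho)e^{-c_0d}$, we have $|I|\le\rho d$ and $B^\top$ satisfies~\eqref{eq:spread}.
Summing~\eqref{eq:good} over the good blocks then gives, for all $x$,
\[
\kappa\nrm x^2\le\sum_{J\text{ good}}\nrm{x_J}^2+\frac{\nrm{B^\top x}^2}{d}
\le\Big(\frac{8t}{\eta}+1\Big)\frac{d}{m^2}\,\nrm{B^\top x}^2 .
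\]
Thus $\lambda_{\min}(BB^\top)\ge c_1m^2/d$, where $c_1:=\kappa/(8t/\eta+1)$.

\paragraph{Step 3: the remaining dimensions.}
Suppose that $m>\eta d\ge1$.
Append independent standard Gaussian rows to $B$ until $m$ has dropped to $m':=\lfloor\eta d\rfloor$.
This can only decrease $\lambda_{\min}(BB^\top)$, and $m'\ge\eta d/2\ge\eta m/2$.
Step~2 for the enlarged matrix gives $\lambda_{\min}(BB^\top)\ge c_1\eta^2m^2/(4d)$, except with probability $2^{-\eta d/2}+(6/\rho)e^{-c_0d}$.

The two cases prove the proposition, with a suitable $c>0$, for all $d$ larger than some constant $d_0$.
Finally, decrease $c$ until $2^{-d_0}+e^{-cd_0}\ge1$, so that it holds trivially for $d\le d_0$.
\qed

\section{Conclusions}

The proof shows which properties of the features matter for each half of the result.
\begin{enumerate}
\item The necessity of overparameterization comes from the isotropy of the noise.
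The whitened features enter only through their average squared length.
\item For independent sub-Gaussian entries, harmless interpolation follows from one geometric property, inequality~\eqref{eq:spread}, used twice.
In feature space it gives anti-concentration for each block of samples.
In sample space it lets us discard the few blocks for which that fails.
\end{enumerate}

\appendix

\section{Standard facts}\label{app:facts}

\begin{fact}\label{fact:chi}
Let $\chi_r$ be the length of a standard Gaussian vector in $\reals^r$.
Then $\EE e^{-s\chi_r^2}=(1+2s)^{-r/2}$ for $s>-1/2$.
For $u>0$ and $0<\delta<1$,
\begin{align}
\Pr[\chi_r>\sqrt r+u]&\le e^{-u^2/2}, & \Pr[\chi_r<\sqrt r-u]&\le e^{-u^2/2},\label{eq:chi}\\
\Pr[\chi_r^2>(1+\delta)r]&\le e^{-r\delta^2/8}, & \Pr[\chi_r^2>u]&\le2^{r/2}e^{-u/4}.\label{eq:chi2}
\end{align}
\end{fact}

\begin{proof}
The transform is a Gaussian integral, and Markov's inequality with $s=-1/4$ gives the last bound.
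With $1+2s=1/v$, it bounds the tail of $\chi_r^2$ beyond $rv$ by $e^{-rh(v)/2}$, where $h(v)=v-1-\ln v$.
The other three bounds follow from $h(v)\ge(\sqrt v-1)^2$ and $h(1+\delta)\ge\delta^2/4$.
\end{proof}

\begin{fact}\label{fact:count}
The unit sphere of $\reals^k$ has an $\epsilon$-net with at most $(1+2/\epsilon)^k$ points.
For $0<\rho<1$, the set $[d]$ has at most $(e/\rho)^{\rho d}$ subsets of size at most $\rho d$.
\end{fact}

\begin{proof}
A maximal $\epsilon$-separated subset of the sphere is a net.
The balls of radius $\epsilon/2$ around its points are disjoint and lie in a ball of radius $1+\epsilon/2$, and comparing volumes gives the first claim.
For the second, $\rho^{\rho d}\sum_{j\le\rho d}\binom dj\le(1+\rho)^d\le e^{\rho d}$.
\end{proof}

\begin{fact}[{\cite[Lemma~5.5]{vershynin}}]\label{fact:mgf}
If $\EE\xi=0$ and $(\EE|\xi|^p)^{1/p}\le K\sqrt p$ for all $p\ge1$, then $\EE e^{s\xi}\le e^{CK^2s^2}$ for all $s\in\reals$, where $C$ is an absolute constant.
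\end{fact}

\end{document}
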